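\documentclass[final,1p,times]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{que}{Question}
\theoremstyle{definition}
\newtheorem{defn}[Theorem]{Definition}
\newtheorem{rem}[Theorem]{Remark}
\newtheorem{example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\SL}{\bS_{\upharpoonright\!\varLambda}}
\newcommand{\hr}{\hat{\rho}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ext}[1]{{\wedge}^{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\begin{frontmatter}

\title{A sharp Gel'fand-type trace formula and stability of linear switching systems under shift-invariant constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

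\begin{abstract}
Consider a bounded family of complex $d\times d$ matrices, multiplied according to a shift-invariant set of switching signals, with constrained joint spectral radius $\hr>0$. For compact constraints, X.~Dai proved that $\hr$ is also the exponential growth rate of the spectral radii of the admissible products. We show that $n$-th roots are not needed for the lower bound, and that traces suffice: for every $\varepsilon>0$ there are arbitrarily large $n$ and admissible products of length $n$ whose spectral radius and absolute trace both exceed $(1-\varepsilon)\hr^{\,n}$. The constant is optimal. For fixed $d$, the first such $n$ is bounded by a polynomial in $1/\varepsilon$ and in the logarithm of the normalized norm of the family, independently of the constraint. We deduce stability criteria, prove an almost sure version of the lower bounds for ergodic integrable cocycles with finite top exponent, and answer the three questions posed by Dai.
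\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

This paper compares the traces and spectral radii of constrained matrix products with the exact powers of their joint spectral radius, and applies the comparison to the stability of switched systems.

\subsection{Gel'fand-type formulae with and without roots}\label{sec1.1}

Let $\mathcal{I}$ be a set and $\bS\colon\mathcal{I}\to\mathbb{C}^{d\times d}$; $i\mapsto S_i$ a bounded map. We use Euclidean operator norms, write $\rho(A)$ for the spectral radius of $A$, and put $\beta=\sup_i\|S_i\|$. By a \emph{constraint} we mean a nonempty set $\varLambda\subset\mathcal{I}^{\mathbb{N}}$ of switching signals which is mapped into itself by the shift $\theta_+\colon(i_n)\mapsto(i_{n+1})$. No topology is assumed.

Let $\varLambda_n$ be the set of initial words $w=(i_1,\dots,i_n)$ of signals in $\varLambda$. These words, and the products $\bS_w=S_{i_n}\cdots S_{i_1}$, are called \emph{admissible}. Subwords of admissible words are admissible, so the \emph{joint spectral radius} of the constrained system satisfies
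\begin{equation}\label{eq1.1}
\hr=\hr(\SL):=\lim_{n\to\infty}\sup_{w\in\varLambda_n}\|\bS_w\|^{1/n}=\inf_{n\ge1}\sup_{w\in\varLambda_n}\|\bS_w\|^{1/n}.
\end{equation}
The \emph{generalized spectral radius} is $\rho(\SL)=\limsup_n\sup_{w\in\varLambda_n}\rho(\bS_w)^{1/n}$. For $\varLambda=\mathcal{I}^{\mathbb{N}}$ the two radii agree by the Berger--Wang formula~\cite{BW}. Our starting point is its extension to constrained systems.

\begin{Theorem}[X.~Dai {\cite[Theorem~A]{Dai}}]\label{thm1.1}
If $\mathcal{I}$ is a metric space, $\bS$ is continuous and $\varLambda$ is a compact constraint, then $\rho(\SL)=\hr(\SL)$.
\end{Theorem}

Dai derived this from an ergodic theorem of I.D.~Morris~\cite{Mor}. Later, E.~Oreg\'on-Reyes~\cite{OR} found an inequality between the norm of a product and the spectral radii of its subproducts, which gives another proof of Morris's theorem. These formulae identify an exponential rate and do not see subexponential factors. For instance, Theorem~\ref{thm1.1} leaves open whether one can have $\hr=1$ while every admissible product has spectral radius at most $1/2$.

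More is known when switching is free. Q.~Chen and X.~Zhou~\cite{CZ} showed that spectral radii may be replaced by absolute traces in the Berger--Wang formula. J.~Bochi~\cite{Bochi} proved that spectral radii of products of length at most $N(d)$ determine $\hr$ up to a factor depending only on $d$. E.~Breuillard~\cite[Theorems~2 and~3]{Bre} proved that $\limsup_n\sup_{w\in\mathcal{I}^n}\rho(\bS_w)/\hr^{\,n}=1$ when $\hr>0$, together with an effective version. Constraints given by a finite Markov chain or automaton can be reduced to the free case by the lifts of V.~Kozyakin~\cite{Koz} and of X.~Xu and B.~A\c{c}{\i}kme\c{s}e~\cite{XA}, at the price of multiplying the dimension by the number of states. These lifts do not apply to a general constraint, which may contain no periodic signal.

We shall obtain a formula which uses traces, has no roots and is effective, for every constraint. Its sharp constant is the following integer.

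\begin{defn}
Suppose $\hr>0$. The \emph{multiplicity} of $\SL$ is the largest $r\in\{1,\dots,d\}$ for which the family of exterior powers $i\mapsto\ext{r}S_i$, constrained by $\varLambda$, has joint spectral radius $\hr^{\,r}$.
\end{defn}

\begin{thmA}[Sharp trace formula with constraints]
For each $d\ge1$ there is a computable constant $c=c(d)$ with the following property. Let $\bS\colon\mathcal{I}\to\mathbb{C}^{d\times d}$ be bounded, let $\varLambda$ be a constraint with $\hr=\hr(\SL)>0$, and let $r$ be the multiplicity. Then for any $0<\varepsilon<1$ and any integer $m\ge1$ there is an admissible word $w$ of length $n$, where
\begin{equation}\label{eq1.2}
m\le n\le\left(\frac{2m}{\varepsilon}\log\frac{e\beta}{\hr}\right)^{c},
\end{equation}
such that
\begin{equation*}
|\tr\bS_w|>(1-\varepsilon)\,r\,\hr^{\,n}\quad\text{and}\quad\rho(\bS_w)>(1-\varepsilon)\,\hr^{\,n}.
\end{equation*}
In particular,
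\begin{equation}\label{eq1.3}
\limsup_{n\to\infty}\sup_{w\in\varLambda_n}\frac{|\tr\bS_w|}{\hr^{\,n}}\ge r
\quad\text{and}\quad
\limsup_{n\to\infty}\sup_{w\in\varLambda_n}\frac{\rho(\bS_w)}{\hr^{\,n}}\ge1.
\end{equation}
\end{thmA}

Since $|\tr A|\le d\rho(A)\le d\|A\|$, taking roots gives
\begin{equation}\label{eq1.4}
\hr(\SL)=\rho(\SL)=\limsup_{n\to\infty}\sup_{w\in\varLambda_n}|\tr\bS_w|^{1/n}
\end{equation}
for every bounded family and every constraint, the case $\hr=0$ being trivial. This contains the Chen--Zhou formula. It also contains Theorem~\ref{thm1.1}, since there the matrices that occur form a bounded set.

\begin{rem}
For a single matrix, $r$ is the number of eigenvalues of maximal modulus, counted with multiplicity, and both inequalities in \eqref{eq1.3} are equalities. So the constants are optimal for all $d$ and $r$.

In the free case, Breuillard's bound for the length of a product with large spectral radius is better than \eqref{eq1.2}: it does not involve $\beta$. Under constraints the term $\log(e\beta/\hr)$ is unavoidable already for $d=2$, and for traces its exponent must be at least $\lfloor(d-1)/3\rfloor$; see Section~\ref{sec2.5}. We do not determine the best exponent.
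\end{rem}

\subsection{Criteria for stability}\label{sec1.2}

The family $\bS$ is \emph{$\varLambda$-uniformly exponentially stable} if there is $0<\sigma<1$ such that $\|\bS_w\|\le\sigma^n$ for all large $n$ and all $w\in\varLambda_n$; equivalently, if $\hr<1$.

\begin{thmB}
Let $\bS\colon\mathcal{I}\to\mathbb{C}^{d\times d}$ be bounded and let $\varLambda$ be a constraint. The following are equivalent.
\begin{description}
\item[(a)] $\bS$ is $\varLambda$-uniformly exponentially stable.
\item[(b)] $\rho(\SL)<1$.
\item[(c)] There is $\gamma<1$ with $\rho(\bS_w)\le\gamma$ for all sufficiently long admissible words $w$.
\item[(d)] There is $\gamma<1$ with $|\tr\bS_w|\le\gamma$ for all sufficiently long admissible words $w$.
\end{description}
If moreover $\mathcal{I}$ is a metric space, $\bS$ is continuous and $\varLambda$ is compact, these conditions hold if and only if $S_{i_n}\cdots S_{i_1}\to0$ for every signal in $\varLambda$.
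\end{thmB}

Dai~\cite[Theorem~B]{Dai} obtained criterion (c) for compact constraints when the \emph{unconstrained} joint spectral radius equals $1$. He asked whether that hypothesis can be dropped~\cite[Question~3]{Dai}. Theorem~B shows that it can. For finite Markov constraints, related criteria in terms of periodic words are proved in~\cite{Dai14}.

\subsection{An almost sure formula}\label{sec1.3}

Let $T$ be an invertible ergodic measure-preserving transformation of a Lebesgue probability space $(\varOmega,\mu)$. Let $A\colon\varOmega\to\mathbb{C}^{d\times d}$ be measurable with $\log^+\|A\|$ integrable, and put $\cL(\omega,n)=A(T^{n-1}\omega)\cdots A(\omega)$. Denote the top Lyapunov exponent by $\lambda$. Morris's theorem~\cite{Mor}, proved earlier for $\mathrm{SL}(2,\mathbb{R})$ by A.~Avila and J.~Bochi~\cite{AB}, says that $\limsup_n\frac1n\log\rho(\cL(\omega,n))=\lambda$ almost surely. We sharpen it as follows.

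\begin{thmC}
In this setting assume $\lambda>-\infty$. Let $P(\omega)$ be the projection onto the top Oseledets space along the sum of the others, and let $r$ be its rank. Then for $\mu$-almost every $\omega$ and every linear functional $f$ on $\mathbb{C}^{d\times d}$,
\begin{equation*}
\limsup_{n\to\infty}e^{-n\lambda}|f(\cL(\omega,n))|\ge|f(P(\omega))|.
\end{equation*}
Moreover, almost surely,
\begin{equation*}
\limsup_{n\to\infty}e^{-n\lambda}|\tr\cL(\omega,n)|\ge r\quad\text{and}\quad
\limsup_{n\to\infty}e^{-n\lambda}\rho(\cL(\omega,n))\ge1.
\end{equation*}
\end{thmC}

Theorem~A is proved in Section~\ref{sec2}, without ergodic theory, and Theorems~B and~C in Section~\ref{sec3}. In Section~\ref{sec4} we answer the other two questions of~\cite{Dai} and pose two new ones.

\section{The trace formula under constraints}\label{sec2}

For a sequence of matrices $A_1,A_2,\dots$ write $A(l,k)=A_l\cdots A_{k+1}$ when $k<l$, and $A(k,k)=\mathrm{Id}$. The matrices $A(l,k)$ with $k<l$ are the \emph{subproducts} of the sequence. Recall that $\|\ext{q}A\|$ is the product of the $q$ largest singular values of $A$, with $\|\ext{0}A\|=1$ and $\ext{d+1}A=0$. Theorem~A will follow from a statement about one finite sequence.

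\begin{Theorem}\label{thm2.1}
For each $d$ there is a computable $c_0=c_0(d)>0$ with the following property. Let $K\ge e$, $0<\varepsilon<1$, $1\le r\le d$ and $N\ge(2\varepsilon^{-1}\log K)^{c_0}$. If $A_1,\dots,A_N\in\mathbb{C}^{d\times d}$ have norm at most $K$ and $\|\ext{r}A(N,0)\|\ge1/2$, then some subproduct $E$ satisfies
\begin{equation*}
|\tr E|>(1-\varepsilon)r\quad\text{and}\quad\rho(E)>1-\varepsilon.
\end{equation*}
\end{Theorem}

Assuming that there is no such subproduct, we show that $q$-th exterior powers decay, for $q=d,d-1,\dots,r$ in turn. This descent is modelled on the treatment of nilpotent subproducts in~\cite[Section~2]{OR}. At stage $q$, suitable subproducts are close to matrices $U_lW_k$ of rank $q$ with $W_kU_k=\mathrm{Id}$. The pairing $\tr(U_lW_k)$ then equals $q$ for $l=k$ and is definitely smaller for $l>k$. A volume estimate shows that this cannot go on for long.

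\subsection{Some linear-algebraic results}\label{sec2.1}

The first part of the next lemma uses the volume-reduction argument familiar from cutting-plane methods.

\begin{Lemma}\label{lem2.2}
Let $X_1,\dots,X_p$ be vectors in a complex normed space of dimension $D$, and let $Y_1,\dots,Y_p$ be linear functionals on it. Suppose that
\begin{equation*}
Y_k(X_k)=1,\qquad\|X_k\|\,\|Y_l\|\le R\ \text{ for all }k,l,\qquad|Y_k(X_l)|\le\gamma\ \text{ for }k<l.
\end{equation*}
\begin{description}
\item[(1)] If $\gamma=1-\eta$ with $0<\eta\le1/2$, then $p\le2D(2/\eta)^{2D}\log(2R)$.
\item[(2)] If $p=D+1$, then $2\gamma(4R)^D\ge1$.
\end{description}
\end{Lemma}

\begin{proof}
Note that $R\ge1$.

(1) Let $\cK_{p+1}$ be the closed ball about $0$ of radius $(2\max_k\|Y_k\|)^{-1}$. For $k\le p$ let $\cK_k$ be the absolutely convex hull of $\cK_{k+1}\cup\{X_k\}$. Then $\cK_1\subset2R\,\cK_{p+1}$. Also $|Y_k|\le1-\eta$ on $\cK_{k+1}$, and $|Y_k|\le1$ on $\cK_k$.

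Put $t=\eta/2$. The set $(1-t)X_k+t\cK_k$ lies in $\cK_k$, and $\operatorname{Re}Y_k\ge1-2t=1-\eta$ on it. So it meets $\cK_{k+1}$ only within a real hyperplane, and therefore
\begin{equation*}
\vol\cK_{k+1}\le(1-t^{2D})\vol\cK_k.
\end{equation*}
Multiplying these inequalities gives $(2R)^{-2D}\le\exp(-pt^{2D})$, as required.

(2) Put $t=1/(4R)$. The matrix $\big(t^{k-l}Y_k(X_l)\big)_{k,l}$ has order $D+1$ and rank at most $D$, so it is not strictly diagonally dominant. Its diagonal entries equal $1$. In each row, the moduli of the entries with $l<k$ sum to at most $Rt/(1-t)\le1/3$, and those with $l>k$ to at most $\frac43\gamma t^{-D}$. Hence $\frac43\gamma t^{-D}\ge\frac23$.
\end{proof}

The second lemma is a form of the Schur complement identity which underlies skeleton approximation of matrices; compare~\cite{GT}.

\begin{Lemma}\label{lem2.3}
Let $B$ be a square matrix, $U$ a matrix with $q$ columns and $W$ a matrix with $q$ rows, such that $WBU=\mathrm{Id}_q$. Then
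\begin{equation*}
\|B-(BU)(WB)\|\le\|\ext{q}W\|\,\|\ext{q+1}B\|\,\|\ext{q}U\|.
\end{equation*}
\end{Lemma}

\begin{proof}
For a unit column vector $x$ and a unit row vector $y$,
\begin{equation*}
y(B-BUWB)x=\det\begin{bmatrix}\mathrm{Id}_q&WBx\\ yBU&yBx\end{bmatrix}
=\det\left(\begin{bmatrix}W\\ y\end{bmatrix}B\begin{bmatrix}U&x\end{bmatrix}\right).
\end{equation*}
The last determinant is the product of the $(q+1)$-st exterior powers of the three factors. Now use $\|\ext{q+1}[\,U\ x\,]\|\le\|\ext{q}U\|$ and the same inequality for rows.
\end{proof}

We shall combine the two lemmas twice, through the following construction. Let $B_1,\dots,B_M\in\mathbb{C}^{d\times d}$ and $1\le q\le d$, and suppose that
\begin{equation*}
\Delta:=\|\ext{q}B(M,0)\|>0,\qquad\|B(l,k)\|\le H\quad(0\le k\le l\le M).
\end{equation*}
Let $\Gamma$ be the diagonal matrix of the $q$ largest singular values of $B(M,0)$. Choose $d\times q$ matrices $U,V$ with orthonormal columns such that $B(M,0)U=V\Gamma$ and $V^*B(M,0)=\Gamma U^*$. For $0\le k\le M$ define
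\begin{equation}\label{eq2.1}
U_k=B(k,0)U,\qquad W_k=\Gamma^{-1}V^*B(M,k),\qquad Y_k(X)=\tfrac1q\tr(W_kX)\quad(X\in\mathbb{C}^{d\times q}).
\end{equation}
We have $W_kU_k=\mathrm{Id}_q$, $\|Y_k\|\le\|W_k\|$ and $\|\Gamma^{-1}\|\le H^{q-1}/\Delta$. Thus
\begin{equation}\label{eq2.2}
Y_k(U_k)=1\quad\text{and}\quad\|U_k\|\,\|Y_l\|\le H^{q+1}/\Delta\quad\text{for all }k,l.
\end{equation}
For $k<l$ we have $W_lB(l,k)U_k=\mathrm{Id}_q$, so Lemma~\ref{lem2.3} bounds the norm of $B(l,k)-U_lW_k$. Taking traces gives
\begin{equation}\label{eq2.3}
|Y_k(U_l)|\le\tfrac1q|\tr B(l,k)|+d\,\|\ext{q}W_l\|\,\|\ext{q+1}B(l,k)\|\,\|\ext{q}U_k\|.
\end{equation}

\subsection{Growth of products with bounded traces}\label{sec2.2}

We first need a rough bound for norms. Step~1 below is an analogue for traces of the inequality of~\cite{OR}.

\begin{Lemma}\label{lem2.4}
There are computable constants $C\ge1$ and $0<\alpha<1$, depending only on $d$, with the following property. Let $K\ge e$, and let $A_1,A_2,\ldots\in\mathbb{C}^{d\times d}$ have norm at most $K$. If $|\tr E|\le d$ for every subproduct $E$, then
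\begin{equation*}
\|A(k+n,k)\|\le\exp\big(Cn^{1-\alpha}\log K\big)\qquad(k\ge0,\ n\ge1).
\end{equation*}
\end{Lemma}

\begin{proof}
Put $\delta_0=(4^{d^2+1}d)^{-2}$. Define $p_{d+1}=1$ and $p_q=2dq(dq+1)p_{q+1}$ for $q=d,\dots,1$, and let $p=p_1\ge4$.

\emph{Step 1.} Suppose that $G_1,\dots,G_p$ have norm at most $1$ and that all their subproducts have absolute trace at most $\delta$, where $0<\delta\le\delta_0$. We claim that $\|G(p,0)\|\le\delta$.

We show by downward induction on $q$ that $\|\ext{q}E\|\le\delta$ for every subproduct $E$ of length $p_q$. This is trivial for $q=d+1$. Assume it for $q+1$ and put $D=dq$. Let $B_1,\dots,B_D$ be adjacent subproducts of length $p_{q+1}$, and let $\Delta=\|\ext{q}B(D,0)\|\le1$. If $\Delta>0$, use \eqref{eq2.1} with $M=D$ and $H=1$. Since $\|\ext{q}W_l\|\le1/\Delta$ and $\|\ext{q}U_k\|\le1$, inequality \eqref{eq2.3} gives $|Y_k(U_l)|\le2d\delta/\Delta$ for $k<l$. Lemma~\ref{lem2.2}(2), applied to $U_0,\dots,U_D$ with $R=1/\Delta$, yields
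\begin{equation*}
\Delta^{D+1}\le4^{D+1}d\,\delta\le\delta^{1/2}.
\end{equation*}
This also holds if $\Delta=0$. A subproduct of length $p_q$ consists of $2(D+1)$ such groups of $D$ blocks, so its $q$-th exterior power has norm at most $\delta$. The claim follows.

\emph{Step 2.} Define $\alpha$ by $p^{1-\alpha}=p-\frac12$, and put
\begin{equation*}
\varphi_j=2(p-\tfrac12)^j\log(1/\delta_0)\log K\qquad(j\ge0).
\end{equation*}
We show that subproducts of $(A_k)$ of length $p^j$ have norm at most $e^{\varphi_j}$. This is clear for $j=0$. Given the bound for $j$, take $p$ adjacent subproducts of length $p^j$ and divide each by $e^{\varphi_j}$. Step~1 applies with $\delta=e^{-\varphi_j/2}$, because $\delta\le\delta_0\le1/d$ and hence $de^{-\varphi_j}\le\delta$. So subproducts of length $p^{j+1}$ have norm at most $\delta e^{p\varphi_j}=e^{\varphi_{j+1}}$.

Finally, let $p^J\le n<p^{J+1}$ and expand $n$ in base $p$. A subproduct of length $n$ then has norm at most $\exp(p\sum_{j\le J}\varphi_j)\le\exp(2p\varphi_J)$. This proves the lemma with $C=4p\log(1/\delta_0)$.
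\end{proof}

\subsection{A descent lemma}\label{sec2.3}

The next lemma passes from $\ext{q+1}$ to $\ext{q}$ when the traces are only slightly smaller than $q$. The choice of indices in its proof is that of Pliss's lemma~\cite{Pli}, and the estimate at those indices is in the spirit of the avalanche principle~\cite{GS}.

\begin{Lemma}\label{lem2.5}
Let $1\le q\le d$, $0<\eta\le1/2$ and $u,\Theta\ge1$, with $de^{-u}\le\eta$. Suppose that $B_1,\dots,B_M\in\mathbb{C}^{d\times d}$ satisfy:
\begin{description}
\item[(1)] $\|B_k\|\le e^{u/d}$ and $\|\ext{q+1}B_k\|\le e^{-13u}$ for all $k$;
\item[(2)] $\|B(l,k)\|\le e^{\Theta}$ and $|\tr B(l,k)|\le(1-2\eta)q$ for all $k<l$;
\item[(3)] $M>24d^3(2/\eta)^{2d^2}\Theta$.
\end{description}
Then $\|\ext{q}B(M,0)\|<1/e$.
\end{Lemma}

\begin{proof}
Suppose that $\Delta=\|\ext{q}B(M,0)\|\ge1/e$. Use \eqref{eq2.1} with $H=e^\Theta$, and put
\begin{equation*}
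a_k=\log\|\ext{q}U_k\|,\qquad b_k=\log\|\ext{q}W_k\|,\qquad s_k=a_k-b_k+4uk.
\end{equation*}
These numbers are finite because $W_kU_k=\mathrm{Id}_q$. We have $a_0=b_0=0$ and $a_M=-b_M=\log\Delta$. From $U_k=B_kU_{k-1}$, $W_{k-1}=W_kB_k$ and (1),
\begin{equation}\label{eq2.4}
a_k-a_{k-1}\le u,\qquad b_{k-1}-b_k\le u.
\end{equation}
Hence $s_0=0$, $s_k-s_{k-1}\le6u$ and $s_M\ge4uM-2\ge2uM$.

Call $l\in\{1,\dots,M\}$ a \emph{record} if $s_l\ge s_k$ for all $k<l$. The running maximum of $(s_k)$ increases only at records, and each time by at most $6u$. So there are at least $M/3$ records.

Fix a record $l$. The definition of a record and \eqref{eq2.4} give
\begin{gather}
a_k-a_l\le b_k-b_l+4u(l-k)\le5u(l-k)\qquad(k<l),\label{eq2.5}\\
b_l-b_{l-1}\le a_l-a_{l-1}+4u\le5u.\label{eq2.6}
\end{gather}
Let $G=\ext{q}B_l$. Then $\|G\|\le e^u$, and comparing singular values shows that
\begin{equation*}
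\|\ext{2}G\|=\|\ext{q-1}B_l\|\,\|\ext{q+1}B_l\|\le e^{-12u}.
\end{equation*}
Apply Lemma~\ref{lem2.3} to $G$, the single column $\ext{q}U_{l-1}$ and the single row $\ext{q}W_l$. The approximating matrix is $(\ext{q}U_l)(\ext{q}W_{l-1})$, whose norm is $e^{a_l+b_{l-1}}$. Using the first inequality in \eqref{eq2.6}, we get
\begin{equation*}
e^{a_l+b_{l-1}}\le e^u+e^{-12u}e^{a_{l-1}+b_l}\le e^u+e^{-8u}e^{a_l+b_{l-1}}.
\end{equation*}
Thus $a_l+b_{l-1}\le2u$. Together with \eqref{eq2.5} and \eqref{eq2.6}, this gives
\begin{equation*}
a_k+b_l\le5u(l-k)+7u\le12u(l-k)\qquad(k<l).
\end{equation*}
On the other hand, $\|\ext{q+1}B(l,k)\|\le e^{-13u(l-k)}$. So \eqref{eq2.3} and (2) imply
\begin{equation*}
|Y_k(U_l)|\le1-2\eta+de^{-u}\le1-\eta
\end{equation*}
whenever $l$ is a record and $k<l$.

Now apply Lemma~\ref{lem2.2}(1) to the pairs $(U_l,Y_l)$ indexed by records. Here $D=dq\le d^2$. By \eqref{eq2.2} we may take $R=e^{(q+1)\Theta+1}$, so that $\log(2R)\le4d\Theta$. We obtain $M/3\le8d^3(2/\eta)^{2d^2}\Theta$, which contradicts (3).
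\end{proof}

\subsection{Proof of Theorem A}\label{sec2.4}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm2.1}}]
Suppose that every subproduct $E$ satisfies
\begin{equation}\label{eq2.7}
|\tr E|\le(1-\varepsilon)r\quad\text{or}\quad\rho(E)\le1-\varepsilon.
\end{equation}
This remains true if we set $A_k=0$ for $k>N$. In either case $|\tr E|\le d$, so Lemma~\ref{lem2.4} applies. Put $\eta=\varepsilon/4$ and $Z=2\varepsilon^{-1}\log K\ge2$.

For $q=d+1,d,\dots,r$ we construct an integer $L_q\ge1$ such that
\begin{equation}\label{eq2.8}
\|\ext{q}E\|\le1/e\quad\text{for every subproduct $E$ of length }L_q.
\end{equation}
Take $L_{d+1}=1$. Given $L_{q+1}$, where $r\le q\le d$, define
\begin{gather*}
u=\left\lceil(13dCL_{q+1}\log K)^{1/\alpha}+d\log(d/\eta)\right\rceil,\qquad\ell=13uL_{q+1},\\
M=1+\left\lfloor\big(24d^3(2/\eta)^{2d^2}u\big)^{1/\alpha}\right\rfloor,\qquad\Theta=M^{1-\alpha}u,\qquad L_q=M\ell.
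\end{gather*}
The choice of $u$ ensures that
\begin{equation}\label{eq2.9}
C\ell^{1-\alpha}\log K\le u/d\quad\text{and}\quad de^{-u}\le de^{-u/d}\le\eta.
\end{equation}

Split a subproduct of length $L_q$ into blocks $B_1,\dots,B_M$ of length $\ell$. We check the hypotheses of Lemma~\ref{lem2.5}. Lemma~\ref{lem2.4} and \eqref{eq2.9} give $\|B_k\|\le e^{u/d}$ and $\|B(l,k)\|\le e^\Theta$. Property \eqref{eq2.8} for $q+1$ gives $\|\ext{q+1}B_k\|\le e^{-13u}$. Hypothesis (3) holds by the choice of $M$.

It remains to bound the trace of $E=B(l,k)$ for $k<l$. Order its eigenvalues so that $|z_1|\ge\dots\ge|z_d|$. If $q<d$, then $|z_{q+1}|^{q+1}\le\|\ext{q+1}E\|\le e^{-u}$, whence $|z_{q+1}|\le e^{-u/d}$. Since $r\le q$, either alternative in \eqref{eq2.7} now implies
\begin{equation*}
|\tr E|\le(1-\varepsilon)q+de^{-u/d}\le(1-2\eta)q.
\end{equation*}
For $q=d$ this bound is immediate from \eqref{eq2.7}. So Lemma~\ref{lem2.5} proves \eqref{eq2.8}.

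The recursion bounds $L_q$ by a power of $ZL_{q+1}$, with a computable exponent depending only on $d$. It has at most $d$ steps. Hence there is a computable $c_0(d)$ with
\begin{equation*}
L_r(dL_r\log K+2)\le Z^{c_0}.
\end{equation*}
If $N\ge Z^{c_0}$, then \eqref{eq2.8} gives
\begin{equation*}
\|\ext{r}A(N,0)\|\le e^{-\lfloor N/L_r\rfloor}K^{dL_r}\le1/e,
\end{equation*}
contrary to the hypothesis.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem A}]
After dividing $\bS$ by $\hr$ we may assume $\hr=1$, and then $\beta\ge1$. Put
\begin{equation*}
K=(e\beta)^m,\qquad Z=2\varepsilon^{-1}m\log(e\beta),\qquad N=\lceil Z^{c_0}\rceil.
\end{equation*}
The family $i\mapsto\ext{r}S_i$ has constrained joint spectral radius $1$. By \eqref{eq1.1} for this family, there is $v\in\varLambda_{mN}$ with $\|\ext{r}\bS_v\|\ge1/2$. Cut $v$ into $N$ words of length $m$, and apply Theorem~\ref{thm2.1} to the corresponding $N$ matrices. The resulting subproduct is $\bS_w$ for an admissible word $w$ whose length lies between $m$ and $mN\le Z^{c_0+2}$. This proves the first assertion with $c=c_0+2$. Letting $m\to\infty$ and $\varepsilon\to0$ gives \eqref{eq1.3}.
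\end{proof}

\subsection{Lower bounds for the length}\label{sec2.5}

A power of $1/\varepsilon$ is needed in \eqref{eq1.2} even for a single matrix. Indeed, $A=\operatorname{diag}(1,e^{2\pi\sqrt{-1}/Q})$ has $r=2$, while $|\tr A^n|\le2\cos(\pi/Q)$ for $1\le n<Q$.

For the dependence on $\beta$ we use the following construction. Fix $t>0$ and an integer $N\ge1$. Let $[j]\in\{0,\dots,2N-1\}$ be the residue of $j$ modulo $2N$, and put
\begin{equation*}
x_j=\begin{bmatrix}t^{[j]}\\ t^{[j+N]}\end{bmatrix},\qquad
y_j=\begin{cases}(t^{-[j]},\,0)&\text{if }[j]<N,\\ (0,\,t^{-[j+N]})&\text{otherwise.}\end{cases}
\end{equation*}
With $h=\min\{[j],[j+N]\}<N$, we have $y_jx_{j+n}=t^{[h+n]-h}$. Consequently
\begin{equation}\label{eq2.10}
y_jx_{j+n}=t^n\quad(0\le n\le N),\qquad 0<y_jx_{j+n}\le t^n\quad(n\ge0,\ t\ge1).
\end{equation}
In both examples below, $\mathcal{I}$ is a finite cyclic group and $\varLambda$ consists of the signals $(j,j+1,j+2,\dots)$.

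\begin{example}\label{ex2.6}
Let $0<t<1$, $\mathcal{I}=\mathbb{Z}/2N\mathbb{Z}$ and $S_j=x_{j+1}y_j\in\mathbb{C}^{2\times2}$. The admissible products of length $n$ are the matrices $x_{j+n}y_j$. They take finitely many values, all nonzero, so $\hr=1$. For $n\le N$ their trace and spectral radius both equal $t^n$. Since $t$ and $N$ are arbitrary, Bochi's inequality has no constrained version with constants depending only on $d$. For $t=1/2$ we have $\beta\le2^N$, so every admissible product of length at most $\log_2\beta$ has spectral radius at most $1/2$.
\end{example}

\begin{example}\label{ex2.7}
Fix integers $s\ge1$ and $Q\ge2$. Put $\kappa=\log(2(s+1)^2)$ and $\mathcal{I}=\mathbb{Z}/2Q^s\mathbb{Z}$. Let $g_0=1$, and for $1\le p\le s$ let
\begin{equation*}
g_p=\exp(-\kappa Q^{p-s}),\qquad t_p=g_{p-1}/g_p>1,\qquad N_p=Q^{s-p+1}.
\end{equation*}
Let $x^{(p)}_j,y^{(p)}_j$ be the vectors above for the parameters $t_p,N_p$. In dimension $d=3s+1$, define
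\begin{equation*}
S_j=1\oplus\bigoplus_{p=1}^s g_p\begin{bmatrix}1\\ x^{(p)}_{j+1}\end{bmatrix}\begin{bmatrix}p+1&-p\,y^{(p)}_j\end{bmatrix}.
\end{equation*}
In the admissible product of length $n$ starting at $j$, the $p$-th block has the same form, with $g_p^n$ in place of $g_p$ and $x^{(p)}_{j+n}$ in place of $x^{(p)}_{j+1}$. So $\hr=1$, and the trace of this product is
\begin{equation*}
(s+1)g_s^n+\sum_{p=1}^sp\left(g_{p-1}^n-g_p^n\,y^{(p)}_jx^{(p)}_{j+n}\right).
\end{equation*}
By \eqref{eq2.10}, the $p$-th bracket lies in $[0,g_{p-1}^n]$ and vanishes for $n\le N_p$. Moreover $g_s=e^{-\kappa}$, and $g_{p-1}^{N_p}=e^{-\kappa}$ for $p\ge2$. Hence for $1\le n\le N_1=Q^s$ the trace lies between $0$ and $(s+1)^2e^{-\kappa}=1/2$.

On the other hand, $t_p^{2N_p}\le e^{2\kappa Q}$, so $\beta\le4(s+1)e^{2\kappa Q}$. Taking $m=1$, $\varepsilon=1/2$ and $Q\to\infty$ shows that \eqref{eq1.2} requires $c(3s+1)\ge s$. Adding zero blocks gives $c(d)\ge\lfloor(d-1)/3\rfloor$.
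\end{example}

\section{Stability and almost sure growth}\label{sec3}

\subsection{Proof of Theorem B}

\begin{proof}[\textbf{Proof of Theorem B}]
Condition (a) implies (b), (c) and (d), because $|\tr A|\le d\rho(A)\le d\|A\|$. If (a) fails, then $\hr\ge1$, and \eqref{eq1.3} gives
\begin{equation*}
\limsup_{n\to\infty}\sup_{w\in\varLambda_n}\rho(\bS_w)\ge1\quad\text{and}\quad\limsup_{n\to\infty}\sup_{w\in\varLambda_n}|\tr\bS_w|\ge1.
\end{equation*}
So (b), (c) and (d) all fail. The last assertion is Fenichel's uniformity theorem, in the form given in~\cite[Lemma~3.3]{Dai}: for continuous $\bS$ and a compact constraint $\varLambda$, the products tend to $0$ along every signal in $\varLambda$ if and only if (a) holds.
\end{proof}

\subsection{Proof of Theorem C}

We use the following part of the semi-invertible multiplicative ergodic theorem. For the uniformity in (2), see also~\cite[Section~2]{Mor}.

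\begin{Theorem}[See \cite{FLQ}]\label{thm3.1}
Under the hypotheses of Theorem~C there is a measurable splitting $\mathbb{C}^d=E(\omega)\oplus F(\omega)$, with $\dim E(\omega)=r\ge1$, such that almost surely:
\begin{description}
\item[(1)] $A(\omega)E(\omega)=E(T\omega)$ and $A(\omega)F(\omega)\subset F(T\omega)$;
\item[(2)] $\frac1n\log\|\cL(\omega,n)v\|\to\lambda$ uniformly over unit vectors $v\in E(\omega)$;
\item[(3)] $\limsup_n\frac1n\log\|\cL(\omega,n)|_{F(\omega)}\|<\lambda$.
\end{description}
\end{Theorem}

Here $P(\omega)$ is the projection onto $E(\omega)$ along $F(\omega)$. The theorem is stated in~\cite{FLQ} for real matrices, so let us check that on $\mathbb{R}^{2d}=\mathbb{C}^d$ it produces complex subspaces. The space $F(\omega)$ is complex, since it consists of the vectors with growth rate less than $\lambda$. Let $J$ be multiplication by $\sqrt{-1}$. Then $P'=P-J^{-1}PJ$ vanishes on $F$, takes values in $F$, and satisfies $P'(T^n\omega)\cL(\omega,n)=\cL(\omega,n)P'(\omega)$. By (1)--(3), the norm of $P'(T^n\omega)$ on $E(T^n\omega)$ tends to $0$ almost surely. As $\mu$ is invariant, $P'=0$ almost everywhere. Thus $P$ is complex linear.

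\begin{proof}[\textbf{Proof of Theorem C}]
Replacing $A$ by $e^{-\lambda}A$, we may assume $\lambda=0$. Let $\cK_m(\omega)$ be the closed absolutely convex hull of $\{\cL(\omega,n)\colon n\ge m\}$. We prove that
\begin{equation}\label{eq3.1}
P(\omega)\in\cK_m(\omega)\quad\text{for all $m\ge1$ and almost every }\omega.
\end{equation}
This implies the first assertion, for all $f$ simultaneously. The idea of looking for an idempotent in a convex hull of products appears, for free switching, in~\cite[Claim~1]{Bre}.

The distance from $P(\omega)$ to $\cK_m(\omega)$ is measurable, being an infimum of countably many measurable functions. It is nondecreasing in $m$. Suppose that \eqref{eq3.1} fails. By Theorem~\ref{thm3.1}(3), we can then find $0<\varepsilon<1$, an integer $m$ and a set $\varOmega'$ of positive measure on which
\begin{equation*}
\operatorname{dist}(P(\omega),\cK_m(\omega))>\varepsilon,\qquad\|P(\omega)\|\le\frac1\varepsilon,\qquad\sup_{n\ge m}\|\cL(\omega,n)(\mathrm{Id}-P(\omega))\|\le\frac\varepsilon2.
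\end{equation*}
Fix a typical $\omega$. Take every $m$-th visit of its orbit to $\varOmega'$. By Birkhoff's theorem, this gives times $n_k=O(k)$ with $n_{k+1}-n_k\ge m$ and $\omega_k:=T^{n_k}\omega\in\varOmega'$. By the Hahn--Banach theorem there are functionals $f_k$ of norm $1$ such that
\begin{equation*}
|f_k|\le|f_k(P(\omega_k))|-\varepsilon\quad\text{on }\cK_m(\omega_k).
\end{equation*}
In particular $\varepsilon\le|f_k(P(\omega_k))|\le1/\varepsilon$.

Let the columns of $U$ be an orthonormal basis of $E(\omega)$, and put $U_k=\cL(\omega,n_k)U$. The columns of $U_k$ form a basis of $E(\omega_k)$, so there is a unique $r\times d$ matrix $W_k$ with $U_kW_k=P(\omega_k)$. By Theorem~\ref{thm3.1}(2), all $r$ singular values of $U_k$ are $e^{o(k)}$. Hence $\|W_k\|\le e^{o(k)}$. Define
\begin{equation*}
Y_k(X)=\frac{f_k(XW_k)}{f_k(P(\omega_k))}\qquad(X\in\mathbb{C}^{d\times r}).
\end{equation*}
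Then $Y_k(U_k)=1$ and $\|Y_k\|\le e^{o(k)}$. For $k<l$, the matrix $U_lW_k=\cL(\omega_k,n_l-n_k)P(\omega_k)$ is within $\varepsilon/2$ of $\cK_m(\omega_k)$. Therefore
\begin{equation*}
|Y_k(U_l)|\le1-\frac{\varepsilon}{2|f_k(P(\omega_k))|}\le1-\frac{\varepsilon^2}{2}.
\end{equation*}
Apply Lemma~\ref{lem2.2}(1) to the first $p$ pairs $(U_k,Y_k)$, with $\eta=\varepsilon^2/2$ and $R=e^{o(p)}$. It gives $p\le o(p)$, which is absurd. This proves \eqref{eq3.1}.

The choice $f=\tr$ gives the inequality for traces. If $r=d$, the inequality for spectral radii follows at once. If $r<d$, then by Theorem~\ref{thm3.1} the first singular value of $\cL(\omega,n)$ is $e^{o(n)}$, while the $(r+1)$-st decays exponentially. So $\|\ext{r+1}\cL(\omega,n)\|\to0$, and all eigenvalues other than the $r$ of largest modulus tend to $0$. Hence $|\tr\cL(\omega,n)|\le r\rho(\cL(\omega,n))+o(1)$, which completes the proof.
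\end{proof}

\section{Concluding remarks and open questions}\label{sec4}

Three questions were posed in~\cite{Dai}. The third is answered by Theorem~B. The second asks whether Theorem~\ref{thm1.1} holds for bounded families and closed noncompact constraints. It does, by \eqref{eq1.4}. This particular point could also be deduced from Theorem~\ref{thm1.1}, by passing to the closure of the set of admissible matrix sequences.

The first question concerns the set $W^n_{\mathrm{per}}(\varLambda)$ of words of length $n$ whose periodic repetition lies in a closed constraint $\varLambda$. It asks whether density of the periodic signals in $\varLambda$ implies
\begin{equation}\label{eq4.1}
\limsup_{n\to\infty}\sup_{w\in W^n_{\mathrm{per}}(\varLambda)}\rho(\bS_w)^{1/n}
=\limsup_{n\to\infty}\sup_{w\in W^n_{\mathrm{per}}(\varLambda)}\|\bS_w\|^{1/n}.
\end{equation}
This equality holds for finite Markov constraints~\cite{Dai14,Koz}, but in general the answer is negative. Our example uses the familiar device of exchanging the axes of a hyperbolic matrix, as in~\cite{AB}.

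\begin{example}
Let $\mathcal{I}=\{0,1,2\}$ and
\begin{equation*}
S_0=S_1=\begin{bmatrix}2&0\\0&1/2\end{bmatrix},\qquad S_2=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\end{equation*}
For $k\ge1$ let $v_k\in\{0,1\}^k$ be the initial word of the Thue--Morse sequence. Recall that this sequence contains no word repeated three times in a row. Let $O_k$ be the finite shift orbit of the periodic repetition of $v_k2$, and let $\varLambda$ be the closure of $\bigcup_kO_k$. Then $\varLambda$ is a compact constraint in which periodic signals are dense.

Every periodic signal in $\varLambda$ contains the letter $2$, since otherwise all its subwords would occur in the Thue--Morse sequence. It therefore contains a word $2v2$ with $v\in\{0,1\}^k$ for some $k$. All nearby signals in $\bigcup_jO_j$ contain this word too, so they belong to the finite set $O_k$. Hence the signal itself belongs to $O_k$.

It follows that each $w\in W^n_{\mathrm{per}}(\varLambda)$ is a power of a cyclic permutation of some $v_k2$. So $\bS_w$ is conjugate to a power of $S_2S_0^k$. Since $(S_2S_0^k)^2=\mathrm{Id}$, the left side of \eqref{eq4.1} equals $1$. Since $\|S_2S_0^k\|=2^k$, the right side equals $2$.
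\end{example}

The exponent $c(d)$ given by our proof is very large, because the loss $1/\alpha$ from Lemma~\ref{lem2.4} is incurred at every stage of the descent. The lower bound in Example~\ref{ex2.7} is only linear in $d$.

\begin{que}
Does Theorem~A hold with $c(d)=O(d)$?
\end{que}

Example~\ref{ex2.7} relies on cancellation between eigenvalues, so it says nothing about spectral radii. For them our only lower bound in terms of $\beta$ is Example~\ref{ex2.6}.

\begin{que}
For a bounded family and a constraint with $\hr>0$, is there always an admissible word $w$ of length $n\le C(d,\varepsilon)\log(e\beta/\hr)$ such that $\rho(\bS_w)>(1-\varepsilon)\hr^{\,n}$?
\end{que}

\end{document}
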